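# Selecting and Evaluating with the Same Samples: The Exact Trade-off between Regret and Estimation Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator of the *maximum expected value* (MEV) of $N$ random variables (RVs) usually does two jobs with one sample: it selects an RV and reports a value for it. The maximum estimator selects with minimax regret, but the mean squared error of its report grows like $\log N$. The double estimator reports accurately, but selects with only part of the data. We determine the exact trade-off between the two jobs, over all estimators, for Gaussian RVs with variance $\sigma^2$ and $n$ samples each, as $N\to\infty$. Minimax regret, including its leading constant, is compatible with mean squared error $1.1957\ldots\,\sigma^2/n$, and with no smaller constant. An explicit estimator attains every point of the trade-off curve. Interleaving two of its selections lowers the error to $\sigma^2/n$, the error for an RV fixed in advance. The guarantees extend to unknown bounded distributions.

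## KEYWORDS

Maximum Estimator; Double Estimator; Coupled Estimator; Interleaving; Winner's Curse; Minimax Regret; Tweedie's Formula

## 1 INTRODUCTION

An agent that learns from noisy action values must choose an action and predict what that action will earn. The maximum estimator (ME), used by Q-learning, spends every sample on both tasks and overestimates the chosen action. The double estimator (DE), used by double Q-learning, removes this overestimation by splitting the samples, and therefore selects less reliably [16].

He and Guo [8] propose a coupled estimator (CE), in which the selection set and the evaluation set overlap. Their coupling ratio is the fraction of samples that serves both tasks. They set it heuristically, and they reduce variance by interleaving two selections. This raises a basic question: *how much of a sample can really be used twice?*

This paper answers the question for worst-case expected regret and mean squared error. Literal overlap fails, since every fixed positive coupling ratio gives an error that diverges with $N$. Nevertheless, an estimator can select as well as if it had all the samples, and evaluate as well as if it had a fresh sample of $83.6\%$ of that size. Our *level estimator* (LE) does so by choosing the height, among the sample averages, at which it selects. We prove that the heights cannot all be poor, whatever the true means are.

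The contributions are: (1) an estimator with asymptotically minimax regret and bounded error; (2) the exact optimal regret for every error budget, with a lower bound for all estimators; (3) an interleaved version that is optimal for both tasks at once, which is impossible with a single selection.

## 2 SELECTION AND EVALUATION IN MEV ESTIMATION

This section formulates the problem, locates the known estimators, states the main theorem, and closes with related work.

### 2.1 Notations and Problem Formulation

We observe $n$ samples from each of $N$ independent RVs $X_j\sim\mathcal N(\mu_j,\sigma^2)$. The variance is known, and $\mu\in\mathbb R^N$ is arbitrary. We choose units so that $\sigma^2/n=1$. The sample averages are then
$$Y_j=\mu_j+Z_j,\qquad Z_j\ \text{independent } \mathcal N(0,1).$$
Write $Y_{(1)}\ge Y_{(2)}\ge\cdots$ for their ordered values, and put
$$\mu_*=\max_j\mu_j,\qquad L=\sqrt{2\log N}.$$
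Limits are taken as $N\to\infty$, uniformly in $\mu$.

**Definition 2.1.** A *selecting estimator* is a possibly randomized function of the samples that returns an index $J$ and a value $T$. Its *regret* and *error* are
$$\mathrm{Reg}=\sup_\mu\mathbb E(\mu_*-\mu_J),\qquad \mathrm{Err}=\sup_\mu\mathbb E(T-\mu_J)^2 .$$
Let $R_N(b)$ be the infimum of $\mathrm{Reg}$ over all selecting estimators with $\mathrm{Err}\le b$.

These quantities control the two terms of $T-\mu_*=(T-\mu_J)-(\mu_*-\mu_J)$. The first term causes ME's overestimation, and the second causes DE's underestimation.

### 2.2 The Maximum, Double and Coupled Estimators

ME takes $J=\arg\max_jY_j$ and $T=Y_J$. Its regret is at most $\mathbb E\max_jZ_j\le L$, and no rule improves this leading constant. Indeed, give a uniformly random RV the mean $(1-\delta)L$ and all others the mean $0$. The Bayes rule is the arg max, and it misses with probability tending to one. However, when all means are equal, ME has mean squared error $(1+o(1))L^2$.

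DE selects with a fraction $a$ of the samples and evaluates with the rest. Its regret is $(1+o(1))L/\sqrt a$ and its error is $1/(1-a)$. With error $b$, its regret is therefore
$$(1+o(1))\,L\sqrt{b/(b-1)}. \tag{1}$$
It approaches minimax regret only as $b\to\infty$.

For CE with coupling ratio $\eta$, shared samples make up at least a fraction $\eta$ of the evaluation set. By exchangeability within the selection set, equal means give $\mathbb E(T-\mu_J)\ge\eta\,\mathbb E\max_jZ_j$. Its error is thus at least $(1-o(1))\eta^2L^2$.

### 2.3 The Optimal Trade-off

For $\lambda>0$ and $b>1$, define
$$g_\lambda(t)=t-\lambda+\lambda e^{-t/\lambda},\qquad c(\lambda)=\min_{t>0}\frac{1+t^2}{2g_\lambda(t)},\qquad r(b)=\sup_{\lambda>0}\{c(\lambda)-\lambda b\}. \tag{2}$$
The ratio diverges as $t\to0$ and as $t\to\infty$, so it has a minimizer $t_\lambda$. Put $\rho_\lambda(t)=c(\lambda)(1-e^{-t/\lambda})$.

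**Lemma 2.2.**

(i) *We have $\max\{1,\lambda\}<c(\lambda)\le1+2\lambda$, and $c(\lambda)/\lambda\to1$ as $\lambda\to\infty$.*

(ii) *We have $t_\lambda\le c(\lambda)$, $\rho_\lambda(t)\ge t$ on $[0,t_\lambda]$, and $\int_0^{t_\lambda}(\rho_\lambda(t)-t)\,dt=\frac12$.*

*Proof.* (i) The lower bounds follow from $g_\lambda(t)<\min\{t,t^2/(2\lambda)\}$. For the upper bound, take $t=1+2\lambda$ and use $g_\lambda(t)\ge t-\lambda$. For fixed $t$ we have $\lambda g_\lambda(t)\to t^2/2$, so $\limsup c(\lambda)/\lambda\le1+t^{-2}$ for every $t$.

(ii) The function $c(\lambda)g_\lambda(t)-t^2/2=\int_0^t(\rho_\lambda(u)-u)\,du$ attains its maximum $1/2$ at $t_\lambda$. Hence $\rho_\lambda(t_\lambda)=t_\lambda$. The other claims follow because $\rho_\lambda$ is concave, vanishes at $0$, and is bounded by $c(\lambda)$. □

Consequently $r$ is finite, convex and continuous on $(1,\infty)$, and $r\ge1$. Moreover, $r(b)=1$ exactly when
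$$b\ge b_*:=\sup_{\lambda>0}\frac{c(\lambda)-1}{\lambda},\qquad\text{and } b_*\le2 .$$

To evaluate these quantities, set $x=t_\lambda/\lambda$ and $y=x/(1-e^{-x})$. The two identities in the proof of (ii) give $c(\lambda)=\lambda y$ and $\lambda^{-2}=x(2y-2-x)$. The last expression equals $x(x\coth(x/2)-2)$, an increasing bijection of $(0,\infty)$. Therefore
$$r(b)=\sup_{x>0}\frac{y-b}{\sqrt{x(2y-2-x)}},\qquad b_*=\sup_{x>0}\Big\{y-\sqrt{x(2y-2-x)}\Big\}. \tag{3}$$
Numerically, $b_*\approx1.1957$, at $x\approx1.72$. Expanding at $x=0$ gives $r(b)\sim1/(3\sqrt{b-1})$ as $b\downarrow1$. In particular, $b_*>1$.

**Theorem 2.3 (main theorem).** *For every $b>1$,*
$$R_N(b)=\big(r(b)+o(1)\big)\sqrt{2\log N}.$$
*In particular, asymptotically minimax regret is attainable with error at most $b$ if and only if $b\ge b_*$.*

Section 3 proves the upper bound and Section 4 the lower bound.

**Insights on the coupling ratio.** Regret $rL$ is what DE obtains from $n_1=n/r^2$ selection samples. Error $b$ is what it obtains from $n_2=n/b$ evaluation samples. Following [8], call $(n_1+n_2-n)/n$ the *effective* coupling ratio. It is $0$ for DE. At minimax regret, its largest possible value is $1/b_*\approx0.836$.

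### 2.4 Miscellaneous Estimators

Cox [5] studies data splitting for many normal means. Rinaldo et al. [11] use the same model to exhibit the conflict between good selection and accurate evaluation, by comparing split and unsplit procedures. Data carving [7] keeps the split selection and improves the subsequent inference. Gaussian randomization and data fission [9, 10] reproduce DE in our model. Other randomized selections appear in [15, 19]. Recently, Bakshi et al. [2] have tuned a softmax selection through a regret bound and derived conditionally valid intervals for it.

Another line keeps ME's selection and builds corrected intervals [1, 14, 18]. Shah and Li [13] determine the cost of exactly unbiased evaluation for a fixed number of candidates. We know of no earlier estimator with asymptotically minimax regret and bounded error, and of no earlier determination of $R_N(b)$.

Our value estimate is Tweedie's formula [12], which Efron [6] advocates as a correction for selection bias. Its implementation with a narrow Gaussian kernel follows Brown and Greenshtein [3]. Our lower bound uses a weighted Cramér–Rao argument of the kind found in [4]. The new ingredients are the choice of the selection level, the differential inequality that guarantees a good level, and the matching prior.

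## 3 LEVEL ESTIMATOR

We first define LE and bound its regret and error. We then treat interleaving and unknown distributions.

### 3.1 The Level Estimator

Let $\varphi_h$ be the density of $\mathcal N(0,h^2)$, and set
$$h=1/L,\quad \gamma^2=1+h^2,\quad M=\lceil e^{L^{1/4}}\rceil,\quad D=L^{3/4},\quad \beta=L^{-1/4}.$$
For a *level* $\tau\in\mathbb R$, define
$$\hat f(\tau)=\sum_j\varphi_h(\tau-Y_j),\qquad f(\tau)=\mathbb E\hat f(\tau)=\sum_j\varphi_\gamma(\tau-\mu_j),$$
$$p_j(\tau)=\frac{\varphi_h(\tau-Y_j)}{\hat f(\tau)},\qquad w_j(\tau)=\frac{\varphi_\gamma(\tau-\mu_j)}{f(\tau)}.$$
Drawing an index from $p(\tau)$ selects an RV whose sample average is near $\tau$. Let $m(\tau)$ and $s(\tau)$ be the mean and variance of the numbers $\mu_j$ under the weights $w_j(\tau)$. Differentiation gives Tweedie's formulas
$$m=\tau+\gamma^2(\log f)',\qquad s=\gamma^2m'=\gamma^2+\gamma^4(\log f)''. \tag{4}$$
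No prior on $\mu$ is involved. Define $\hat m$ and $\hat s$ by (4), with $\hat f$ in place of $f$. A level is *admissible* if
$$\tau\in L^{-4}\mathbb Z,\qquad |\tau-Y_{(1)}|\le L^2,\qquad \hat f(\tau)\ge M^{1/2}.$$

> **Algorithm 1: Level estimator with budget $b$**
>
> 1. Let $\chi$ be $(Y_{(1)}-Y_{(M)})/D-1$, clipped to $[0,1]$.
> 2. With probability $\chi$, take the *sparse branch*. Draw $J$ among the $M$ largest averages, with probability proportional to $e^{\beta Y_j}$, and return $T=Y_J$.
> 3. Otherwise take the *dense branch*. Find a distribution $\pi$ on the admissible levels that maximizes $\sum_\tau\pi_\tau\hat m(\tau)$ subject to $\sum_\tau\pi_\tau\hat s(\tau)\le b$. Draw $\tau\sim\pi$ and $J\sim p(\tau)$, and return $T=\hat m(\tau)$. If this linear program is infeasible, return ME.

### 3.2 LE's Regret and Error

The first lemma is the core of the argument. It holds for every mean vector.

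**Lemma 3.1.** *Suppose $f(\tau_0)\ge1$ and $f'(\tau_0)\le0$. For every $\lambda>0$ there is a level $\tau\in[\tau_0-\gamma Lc(\lambda),\,\tau_0]$ such that $f(\tau)\ge f(\tau_0)$ and*
$$\frac{\tau_0-m(\tau)}{L}+\lambda s(\tau)\le\gamma^2c(\lambda).$$

*Proof.* Put $\tau(t)=\tau_0-\gamma Lt$ and $\rho(t)=(\tau_0-m(\tau(t)))/(\gamma L)$. By (4), we have $\rho(0)\ge0$, $\rho'(t)=s(\tau(t))/\gamma^2\ge0$, and
$$\log f(\tau(t))-\log f(\tau_0)=L^2\int_0^t(\rho(u)-u)\,du. \tag{5}$$
Since $f<N=e^{L^2/2}$, the integral is less than $1/2$ for every $t$.

Let $t_1$ be the first point of $[0,t_\lambda]$ at which $\rho+\lambda\rho'\le c(\lambda)$, or let $t_1=t_\lambda$ if there is none. Because $\rho_\lambda+\lambda\rho_\lambda'=c(\lambda)$, the function $e^{t/\lambda}(\rho-\rho_\lambda)$ is nondecreasing on $[0,t_1]$. It is nonnegative at $0$, so $\rho(t)\ge\rho_\lambda(t)\ge t$ on this interval.

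If there were no such point, Lemma 2.2(ii) would make the integral in (5) at least $1/2$ at $t_\lambda$, a contradiction. So $\rho(t_1)+\lambda\rho'(t_1)\le c(\lambda)$, and (5) gives $f(\tau(t_1))\ge f(\tau_0)$. At $\tau=\tau(t_1)$, the left side of the claimed inequality is $\gamma\rho+\lambda\gamma^2\rho'\le\gamma^2c(\lambda)$. □

**Insights on LE.** The error at a level is also the rate at which regret increases as the level is lowered. If the error stayed large over a long range of levels, (5) would force the number of RVs to exceed $N$.

The remaining lemmas show that the algorithm can exploit this fact. Call a quantity *negligible* if it is $O(L^{-k})$ for every $k$, uniformly in $\mu$. Every fixed negative power of $M$ is negligible.

**Lemma 3.2.**

(i) *Wherever $f(\tau)\ge1$, we have $\sum_jw_j|\mu_j-\tau|^k=O(L^k)$ for each fixed $k$, and $(\log f)'$, $m'$ and $s'$ are $O(L^3)$.*

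(ii) *The fourth moments of $\mu_*-\mu_J$ and $T-\mu_J$ are bounded by a polynomial in $L$. Hence events of negligible probability contribute negligibly to regret and error.*

*Proof.* (i) The terms with $|\mu_j-\tau|>2L$ contribute at most $N\sup_{x\ge2L}x^k\varphi_\gamma(x)=o(1)$. The derivative bounds follow from (4) and the identity $s'=\gamma^{-2}\sum_jw_j(\mu_j-m)^3$.

(ii) The same argument, with threshold $2$, gives $\sum_jp_j|Y_j-\tau|^k=O(1)$ at admissible levels. In particular,
$$\hat m(\tau)-\tau=\gamma^2L^2\sum_jp_j(Y_j-\tau)=O(L^2).$$
In the sparse branch, $Y_{(1)}-Y_J$ exceeds $x$ with conditional probability at most $Me^{-\beta x}$. So in every case $Y_{(1)}-Y_J$ and $T-Y_J$ have polynomially bounded moments. Now use
$$\mu_*-\mu_J\le Y_{(1)}-Y_J+2\max_j|Z_j|,\qquad |T-\mu_J|\le|T-Y_J|+\max_j|Z_j|.$$
The last claim follows from the Cauchy–Schwarz inequality. □

Let $\bar y=\mathbb EY_{(1)}$. By Jensen's inequality, $\bar y\ge\mu_*$.

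**Lemma 3.3.** *Outside an event of negligible probability, $|Y_{(1)}-\bar y|\le D/8$, and every $\tau\in L^{-4}\mathbb Z$ with $|\tau-\bar y|\le2L^2$ satisfies the following.*

(i) *If $f(\tau)<M^{1/4}$, then $\hat f(\tau)<M^{1/2}$.*

(ii) *If $f(\tau)\ge M^{1/4}$, then these quantities are negligible:*
$$\hat f/f-1,\qquad \hat m-m,\qquad \hat s-s,\qquad \sum_jp_j\mu_j-\hat m,\qquad \sum_jp_j(\mu_j-\hat m)^2-\hat s .$$

*Proof.* Gaussian concentration gives the first claim, even with $D/9$. There are $O(L^6)$ levels under consideration, so it suffices to treat one. In case (i), Markov's inequality gives $\mathrm P(\hat f\ge M^{1/3})\le M^{-1/12}$.

In case (ii), consider the five sums
$$\sum_j\varphi_h^{(i)}(\tau-Y_j)\quad(i=0,1,2),\qquad \sum_j\varphi_h(\tau-Y_j)(\mu_j-\tau)^i\quad(i=1,2). \tag{6}$$
Their expectations are $f^{(i)}(\tau)$ and $f(\tau)\sum_jw_j(\mu_j-\tau)^i$, all of size $O(L^2)f$.

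We have $(\varphi_h^{(i)})^2\le CL^{2i+1}\varphi_h$. By independence and Lemma 3.2(i), each sum has variance $O(L^5)f$. By Chebyshev's inequality, each is within $M^{-1/16}f$ of its expectation, except with probability $O(L^5M^{-1/8})$.

Dividing by $\hat f$, we find that $\hat f'/\hat f$, $\hat f''/\hat f$ and $\sum_jp_j(\mu_j-\tau)^i$ differ negligibly from $f'/f$, $f''/f$ and $\sum_jw_j(\mu_j-\tau)^i$. The claims follow from (4). □

**Lemma 3.4.** *Fix $b>1$. On the event of Lemma 3.3, if $\chi<1$ and $N$ is large, the linear program is feasible. Conditionally on the samples, the dense branch then satisfies*
$$\mathbb E(\mu_*-\mu_J)\le(r(b)+o(1))L,\qquad \mathbb E(T-\mu_J)=o(1),\qquad \mathbb E(T-\mu_J)^2\le b+o(1).$$

*Proof.* Since $\chi<1$, at least $M$ averages lie in $[Y_{(1)}-2D,Y_{(1)}]$. Some subinterval of length $h$ contains at least $M/(2DL+1)$ of them. At a grid point in that subinterval, $\hat f\ge2M^{3/4}$, so $f\ge M^{3/4}$ by Lemma 3.3.

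Let $\tau_0$ be the largest real number with $f(\tau_0)=M^{3/4}$. Then $f'(\tau_0)\le0$. Since $f<1$ beyond $\mu_*+2L$,
$$Y_{(1)}-2D\le\tau_0\le\mu_*+2L\le Y_{(1)}+3L .$$

By Lemma 2.2(i), we can fix $\Lambda$ with $c(\Lambda)\le\Lambda b-1$. For $0<\lambda\le\Lambda$, take the level given by Lemma 3.1 and round it to the nearest grid point $\tau_\lambda$. By Lemma 3.2(i), rounding changes $\log f$, $m$ and $s$ by $O(1/L)$. By Lemma 3.3, $\tau_\lambda$ is admissible. With $\Delta(\tau)=(Y_{(1)}-\hat m(\tau))/L$, we obtain, uniformly in $\lambda\le\Lambda$,
$$\Delta(\tau_\lambda)+\lambda(\hat s(\tau_\lambda)-b)\le c(\lambda)-\lambda b+o(1)\le r(b)+o(1). \tag{7}$$

At admissible levels $\Delta\ge-o(1)$, because $m\le\mu_*\le Y_{(1)}+D/8$. So the first inequality in (7), at $\lambda=\Lambda$, gives $\hat s(\tau_\Lambda)<b$. This proves feasibility. It also shows that $\Delta(\tau_\Lambda)+\lambda(\hat s(\tau_\Lambda)-b)\le r(b)+o(1)$ for all $\lambda>\Lambda$. Linear programming duality now yields
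$$\sum_\tau\pi_\tau\Delta(\tau)=\sup_{\lambda>0}\ \min_{\tau\text{ admissible}}\{\Delta(\tau)+\lambda(\hat s(\tau)-b)\}\le r(b)+o(1).$$
Lemma 3.3(ii) applies at every admissible level. Together with $\mu_*\le Y_{(1)}+D/8$ and the constraint on $\pi$, it gives all three claims. □

**Lemma 3.5.** *Let $B$ be the event that the sparse branch is taken. Then*
$$\mathbb E[(\mu_*-\mu_J)\mathbf 1_B]=o(L),\qquad \mathbb E[(T-\mu_J)^2\mathbf 1_B]\le\mathrm P(B)+o(1).$$

*Proof.* By Lemma 3.2(ii), we may discard events of negligible probability. In particular, we assume $|Y_{(1)}-\bar y|\le D/8$. Let
$$Q=\sum_j\mathrm P(Y_j\ge\bar y-D/2).$$

Suppose $Q>2M$. By Chebyshev's inequality, at least $M$ averages exceed $\bar y-D/2$, except with probability $2/M$. Then $Y_{(1)}-Y_{(M)}\le5D/8$ and $\chi=0$. Thus $B$ has negligible probability, and both claims hold.

Suppose $Q\le2M$. The deterministic set $A=\{j:\mu_j\ge\bar y-D/2\}$ has at most $4M$ elements. For $j\notin A$,
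$$\mathrm P(Y_j\ge\bar y-D/4)\le e^{-D^2/32}\,\mathrm P(Y_j\ge\bar y-D/2).$$
By union bounds, we may assume that $Y_j<\bar y-D/4$ for all $j\notin A$, and that $|Z_j|\le L^{1/5}$ for all $j\in A$. The sparse branch then selects outside $A$ with probability at most $Me^{-\beta D/8}$, which is negligible. For $J\in A$ we have $\mu_*-\mu_J\le D/2$. This proves the first claim.

If $\chi>0$, every $j\in A$ satisfies $Y_j>Y_{(1)}-D>Y_{(M)}$, so all of $A$ takes part in the draw. The probability of drawing $j\in A$ is therefore at most
$$e^{2\beta L^{1/5}}\nu_j=(1+o(1))\nu_j,\qquad\text{where}\quad \nu_j=\frac{e^{\beta\mu_j}}{\sum_{i\in A}e^{\beta\mu_i}} .$$
The weights $\nu_j$ are deterministic, so
$$\mathbb E[(T-\mu_J)^2\mathbf 1_B]\le(1+o(1))\sum_{j\in A}\nu_j\,\mathbb E[Z_j^2\chi]+o(1).$$
Finally, $\chi$ is a $(2/D)$-Lipschitz function of $Y$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\chi)\le4/D^2$. Hence $\mathbb E[Z_j^2\chi]\le\mathbb E\chi+2\sqrt2/D$, and $\mathbb E\chi=\mathrm P(B)$. □

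**Theorem 3.6.** *For every $b>1$, LE with budget $b$ has $\mathrm{Reg}\le(r(b)+o(1))L$ and $\mathrm{Err}\le b+o(1)$.*

*Proof.* Add the bounds of Lemmas 3.4 and 3.5, using Lemma 3.2(ii) on the exceptional event. The mean squared error is at most $\mathrm P(B)+(1-\mathrm P(B))b+o(1)\le b+o(1)$. □

LE with a budget $b'\in(1,b)$ has error at most $b$ for large $N$. Letting $b'\uparrow b$ and using the continuity of $r$ proves the upper bound in Theorem 2.3.

### 3.3 Interleaved LE for Error Reduction

An interleaved estimator, as in [8], makes two selections $J_1,J_2$ and reports one value. It evaluates the policy that plays each selection with probability $1/2$. Accordingly, define its regret and error with $(\mu_{J_1}+\mu_{J_2})/2$ in place of $\mu_J$.

*Interleaved LE* runs Algorithm 1 with $b=2$. In the dense branch, it makes two independent draws of $(\tau,J)$ and averages the two values. In the sparse branch, or if the program is infeasible, it uses one selection twice.

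**Theorem 3.7.** *Interleaved LE has $\mathrm{Reg}\le(1+o(1))L$ and $\mathrm{Err}\le1+o(1)$. Every interleaved estimator has $\mathrm{Reg}\ge(1-o(1))L$, and has $\mathrm{Err}\ge1$ if its regret is finite.*

*Proof.* The regret is that of LE, and $r(2)=1$. In the dense branch, the two estimation errors are independent given the samples. By Lemma 3.4, each has mean $o(1)$ and second moment at most $2+o(1)$. Their average therefore has second moment at most $1+o(1)$. Lemma 3.5 covers the sparse branch.

The lower bound on regret follows from Section 2.2, applied to one of the two selections chosen at random. For the error, let $\mu_1\sim\mathcal N(0,v)$ and set all other means to $-K$. Finite regret forces $\mathrm P(J_1=J_2=1)\to1$ as $K\to\infty$. The posterior variance of $\mu_1$ is $v/(1+v)$ for all samples, so $\mathrm{Err}\ge v/(1+v)$. Now let $v\to\infty$. □

Two selections thus reach effective coupling ratio $1$. With one selection, error $1+o(1)$ forces $\mathrm{Reg}/L\to\infty$, by Theorem 2.3 and the divergence of $r$ at $1$.

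### 3.4 Unknown Distributions

Let the RVs now have arbitrary distributions on $[0,1]$, with empirical means $\hat\mu_j$ and empirical variances $\hat\sigma_j^2\le1/4$. Run LE on
$$Y_j=2\sqrt n\,\hat\mu_j+\sqrt{1-4\hat\sigma_j^2}\;G_j,$$
where the $G_j$ are independent standard normals, and divide its value by $2\sqrt n$.

**Theorem 3.8.** *Fix $b>1$, and let $n$ grow faster than every power of $\log N$. Uniformly over independent RVs on $[0,1]$, in the original units,*
$$\mathbb E(\mu_*-\mu_J)\le(r(b)+o(1))\sqrt{\frac{\log N}{2n}},\qquad \mathbb E(T-\mu_J)^2\le\frac{b+o(1)}{4n}.$$

*Proof.* We use Zaitsev's theorem [17] in its coupling form. There is an absolute constant $C$ with the following property. For each $x>0$, a sum of independent centered RVs bounded by $1$ can be coupled with a centered normal of the same variance, so that they differ by more than $x$ with probability at most $Ce^{-x/C}$.

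Apply this independently to each $n(\hat\mu_j-\mu_j)$, with $x=n^{1/4}$, and call the normals $\xi_j$. Put
$$Z_j=2\xi_j/\sqrt n+\sqrt{1-4\mathrm{Var}(X_j)}\,G_j,\qquad Y^\circ=2\sqrt n\mu+Z .$$
The $Z_j$ are independent standard normals. By Hoeffding's inequality and union bounds, outside an event of negligible probability, all couplings succeed, $|\hat\sigma_j^2-\mathrm{Var}(X_j)|\le n^{-1/3}$, and $|G_j|,|Z_j|\le2L$ for all $j$. Then $\|Y-Y^\circ\|_\infty\le n^{-1/10}$, which is negligible.

Define $f$, $\bar y$, $Q$ and the exceptional events of Section 3.2 through $Y^\circ$. We check that the lemmas survive the passage from $Y^\circ$ to $Y$.

- Lemma 3.2 holds because the variables $Y_j-2\sqrt n\mu_j$ have uniformly sub-Gaussian tails.
- In (6), a term with $|\tau-Y_j^\circ|\le3$ changes by at most $n^{-1/10}L^{O(1)}\varphi_h(\tau-Y_j^\circ)$. The other terms have a negligible total for both vectors. Each sum therefore changes by a negligible multiple of $\hat f+1$. So Lemma 3.3 persists, and with it its deterministic consequence, Lemma 3.4.
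- In Lemma 3.5, the comparisons between averages have slack of order $D$. The selection weights change by a factor $1+o(1)$, and $\chi$ and the reported averages change negligibly.

Theorem 3.6 thus applies to $Y$, and rescaling gives the result. □

## 4 OPTIMALITY OF THE LEVEL ESTIMATOR

This section constructs a prior under which no level is cheaper than the bound of Lemma 3.1. RVs near the top have uncertain values, and moving down reduces the uncertainty only at a fixed price in regret.

**Theorem 4.1.** *For every $\lambda>0$, uniformly over all selecting estimators,*
$$\sup_\mu\mathbb E\Big[\frac{\mu_*-\mu_J}{L}+\lambda(T-\mu_J)^2\Big]\ge c(\lambda)-o(1).$$

*Proof.* Fix $c\in(\lambda,c(\lambda))$. On $[0,cL)$, define $d$, $W$ and $H$ by
$$d(u)=\frac{c-u/L}{\lambda},\qquad W''=\frac1d,\quad W(0)=W'(0)=0,\qquad H(u)=\frac{u^2}2-W(u).$$

*The prior.* The function $W'(u)=-\lambda L\log(1-u/(cL))$ is the inverse of the derivative of $x\mapsto cL^2g_\lambda(x/L)$. Young's inequality gives $u^2\le W(u)+cL^2g_\lambda(u/L)$. With $t=u/L$, definition (2) then yields
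$$H(u)\le L^2\Big(c\,g_\lambda(t)-\frac{t^2}2\Big)\le\frac{c}{c(\lambda)}\log N .$$
Hence $L^{-4}e^{H(u)}/N$ has integral $o(1)$ over $[0,cL)$. Let $U_1,\dots,U_N$ be independent, with this density on $[0,cL)$ and the remaining mass at $cL$. Set $\mu_j=-U_j$.

Since $c>\lambda$, there is a constant $\kappa>0$ such that $H(u)\ge\kappa u^2$ on $[0,\log L]$ for large $N$. The expected number of $U_j$ in this interval is at least $L^{-4}e^{\kappa(\log L-1)^2}\to\infty$. So $\min_jU_j\le\log L$ with probability tending to one, and $\mathbb E\min_jU_j=o(L)$. As $\mu_*-\mu_J=U_J-\min_jU_j$, it suffices to prove
$$\mathbb E\big[U_J/L+\lambda(U_J+T)^2\big]\ge c-o(1). \tag{8}$$

*The posterior.* Given the samples, $U_j$ has an atom at $cL$ and a bounded sub-probability density
$$q_j(u)\propto\exp(-uY_j-W(u)),\qquad 0\le u<cL .$$
The expectation of $q_j(0)$ is the prior density $L^{-4}/N$. Also $Y_j\le Z_j$. By Markov's inequality and union bounds, with probability $1-o(1)$,
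$$q_j(0)\le L^{-2}\quad\text{and}\quad Y_j\le2L\qquad\text{for all }j. \tag{9}$$

*The cost of any decision.* Assume (9). Fix an index $j$ and a guess $z$ for $U_j$. We may take $z\in[0,cL]$, since clipping reduces the loss. Write
$$q=q_j,\qquad \zeta=-q'/q=Y_j+W',\qquad V=\int(u-z)^2q,$$
with integrals over $[0,cL)$. Then $\zeta'=1/d$, $d(0)=c/\lambda$ and $d'=-1/(\lambda L)$.

Each of the functions $\psi=d$, $\psi=d^2\zeta$ and $\psi=(u-z)d$ tends to zero at $cL$. Integration by parts gives $\int\psi\zeta q=\psi(0)q(0)+\int\psi'q$. In the three cases this reads
$$\int d\,\zeta q=d(0)q(0)+d'\!\int q=O(1/L),$$
$$\int d^2\zeta^2q=d(0)^2Y_jq(0)+\int d\,q+2d'\!\int d\,\zeta q\le\int d\,q+O(1/L),$$
$$\int(u-z)\,d\,\zeta q=-z\,d(0)q(0)+\int d\,q+d'\!\int(u-z)q\ge\int d\,q-O\Big(\frac{1+V}L\Big).$$
Consequently,
$$0\le\int(u-z-d\,\zeta)^2q\le V-\int d\,q+O\Big(\frac{1+V}L\Big).$$
Since $\int d\,q\le c/\lambda$, it follows that $V\ge\int d\,q-O(1/L)$.

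Now $u/L+\lambda d(u)=c$ on $[0,cL)$, and $u/L=c$ at the atom. The posterior expectation of $U_j/L+\lambda(U_j-z)^2$ is therefore at least $c-O(1/L)$, for all $j$ and $z$ simultaneously. This covers every randomized choice of $J$ and $z=-T$. The loss is nonnegative when (9) fails, so (8) holds. Letting $c\uparrow c(\lambda)$ finishes the proof. □

Theorem 4.1 gives $\liminf R_N(b)/L\ge c(\lambda)-\lambda b$ for every $\lambda>0$. This completes the proof of Theorem 2.3.

## 5 AN ILLUSTRATIVE EXAMPLE

Consider rescaled versions of the first two bandit scenarios of [8].

In the first scenario, all means are zero. ME has mean squared error $(2+o(1))\log N$. Here $Q>2M$ in Lemma 3.5, so LE takes the dense branch except with negligible probability. Since $m\equiv s\equiv0$, its mean squared error tends to zero.

In the second scenario, $\mu_1=1.1L$ and all other means are zero. Any DE with error at most $5$ selects with at most $80\%$ of the samples. It misses the best RV with probability tending to one, because $1.1\sqrt{0.8}<1$. On the full sample, $Y_1$ leads by at least $0.09L$ with probability tending to one. LE then takes the sparse branch and finds the best RV with probability tending to one.

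Table 1 compares the worst cases. The square of the ratio of the two rows is the factor by which DE must enlarge its sample to match the optimal regret. This factor is $6$ at $b=1.2$, and it tends to $9$ as $b\downarrow1$.

| Error budget $b$, in units of $\sigma^2/n$ | 1.01 | 1.05 | 1.1 | 1.2 | 2 |
|---|---|---|---|---|---|
| DE, from (1) | 10.05 | 4.58 | 3.32 | 2.45 | 1.41 |
| LE (optimal), from (3) | 3.38 | 1.61 | 1.22 | 1 | 1 |

*Table 1: Limiting worst-case regret, in units of $\sigma\sqrt{2\log N/n}$.*

## 6 CONCLUSION AND FUTURE WORKS

We have determined how far one sample can serve both selection and evaluation among many RVs. Minimax regret costs a factor $b_*\approx1.1957$ in mean squared error, and interleaving two selections removes even this cost.

The results concern worst-case expected regret. They do not assert that LE selects as well as ME for each mean vector. They are also asymptotic: the tuning constants were chosen for the proofs, and the remainder terms decay slowly. A version tuned for moderate $N$ is a natural next step. Two further questions are the optimal trade-off for correlated RVs, and its counterpart in Q-learning, where each reported value feeds a later selection.

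## REFERENCES

[1] I. Andrews, T. Kitagawa, and A. McCloskey. 2024. Inference on winners. *Quarterly Journal of Economics* 139.

[2] S. Bakshi, L. Gao, Z. Gao, and S. Panigrahi. 2026. Flexible inference for winners with conditional validity. arXiv:2607.18545.

[3] L. D. Brown and E. Greenshtein. 2009. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Annals of Statistics* 37.

[4] T. Cacoullos. 1982. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability* 10.

[5] D. R. Cox. 1975. A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

[6] B. Efron. 2011. Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106.

[7] W. Fithian, D. Sun, and J. Taylor. 2014. Optimal inference after model selection. arXiv:1410.2597.

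[8] M. He and H. Guo. 2019. Interleaved Q-learning with partially coupled training process. In *Proc. AAMAS 2019*.

[9] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. 2025. Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

[10] D. G. Rasines and G. A. Young. 2023. Splitting strategies for post-selection inference. *Biometrika* 110.

[11] A. Rinaldo, L. Wasserman, M. G'Sell, and J. Lei. 2016. Bootstrapping and sample splitting for high-dimensional, assumption-free inference. arXiv:1611.05401.

[12] H. Robbins. 1956. An empirical Bayes approach to statistics. In *Proc. Third Berkeley Symposium on Mathematical Statistics and Probability*.

[13] S. Shah and Y. Li. 2026. Holdout Best-of-N: unbiased evaluation and its cost. arXiv:2610.08719.

[14] K. Shi and R. F. Barber. 2026. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

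[15] X. Tian and J. Taylor. 2018. Selective inference with a randomized response. *Annals of Statistics* 46.

[16] H. van Hasselt. 2013. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

[17] A. Yu. Zaitsev. 1987. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74.

[18] T. Zrnic and W. Fithian. 2025. A flexible defense against the winner's curse. *Annals of Statistics* 53.

[19] T. Zrnic and M. I. Jordan. 2023. Post-selection inference via algorithmic stability. *Annals of Statistics* 51.
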